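\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Legendre-type duality for entropy under infinitely many local constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
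We study entropy maximization for classical and quantum spins with finitely many levels, on an infinite connected graph of bounded degree, when infinitely many moments of bounded range are prescribed. We assume no translation invariance, smallness or finite total entropy. If the graph has uniformly subexponential growth, then the moment vectors of Gibbs states with bounded Lagrange multipliers are exactly the $\ell^\infty$-interior points of the feasible set. On every other such graph this fails for an Ising system with twelve spins per site. We also give two-sided bounds for the worst-case multipliers in terms of the growth of the graph. For the nearest-neighbour Ising model on boxes in $\ZZ^d$, $d\ge3$, the largest coupling needed to fit correlations at distance at least $\delta$ from the boundary has exact order $\delta^{-d-1}$ as $\delta\to0$.
\end{abstract}

\section{Introduction}

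In all that follows, $G$ is an infinite connected graph with vertex set $V$ and degrees at most $D$. Its closed balls are written $B(x,n)$, and
\[
\Gamma(t):=\sup_{x\in V}\sum_{y\in V}e^{-t\dist(x,y)},\qquad t>0 .
\]
We say that $G$ has \emph{uniformly subexponential growth} if $\sup_x|B(x,n)|^{1/n}\to1$. Equivalently, $\Gamma(t)<+\infty$ for every $t>0$. For $G=\ZZ^d$ we have $\Gamma(t)=\coth(t/2)^d$.

Fix integers $q\ge2$ and $r\ge1$. For finite $U\subseteq V$, let $\A_U$ be the tensor product over $U$ of copies of the complex $q\times q$ matrices. Elements of $\bigcup_U\A_U$ are \emph{local}, and $\A$ is the norm completion of this union. We write $\tau$ for the normalized trace and $E_U:\A\to\A_U$ for the normalized partial trace. A \emph{state} is a positive linear functional $\omega$ on $\A$ with $\omega(1)=1$.

A \emph{moment system} is a finite or countable family $(h_a)_{a\in\I}$ of self-adjoint elements $h_a\in\A_{S_a}$, where each $S_a\subseteq V$ has diameter at most $r$, such that
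\[
\|h_a\|=1,\qquad \tau(h_a)=0,\qquad \tau(h_ah_b)=0\quad(a\ne b).
\]
We fix a point $x_a\in S_a$ for each $a$. The prescription of marginals on any family of sets of diameter at most $r$ has this form (see Corollary~\ref{c:marg}). The \emph{feasible set} is
\[
\M:=\big\{(\omega(h_a))_{a\in\I}\mid \omega\text{ is a state}\big\}\subseteq\ell^\infty(\I),
\]
and $\inte\M$ is its norm interior. A vector $m$ is \emph{$\delta$-interior} if $m+z\in\M$ whenever $\|z\|_\infty\le\delta$. This forces $\delta\le1$.

For $J\in\RR^\I$, write $H_J:=\sum_aJ_ah_a$. This is a formal sum, but the commutator $[H_J,A]$ is a finite sum for local $A$. If $J$ is bounded, the finite partial sums define in the limit a group of automorphisms $\alpha_t(A)=e^{-itH_J}Ae^{itH_J}$ of $\A$ \cite[Theorem~6.2.4]{BR}. A state $\omega$ is a \emph{Gibbs state with multipliers $J$} if it satisfies the Kubo--Martin--Schwinger condition
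\begin{equation}\label{e:kms}
\omega(XY)=\omega\big(\alpha_{-i}(Y)X\big)
\end{equation}
for all $X\in\A$ and all $Y$ such that $t\mapsto\alpha_t(Y)$ extends to an entire function. For finitely supported $J$, the Gibbs state is $A\mapsto\tau(e^{H_J}A)/\tau(e^{H_J})$. We put
\[
\G:=\big\{(\omega(h_a))_{a\in\I}\mid\omega\text{ is a Gibbs state for some }J\in\ell^\infty(\I)\big\}.
\]

The system is \emph{classical} if every $h_a$ is diagonal, and so is a function on $\{1,\dots,q\}^V$. One may then read ``probability measure'' for ``state'', and \eqref{e:kms} becomes the usual Dobrushin--Lanford--Ruelle condition \cite{Bra,Isr}. An \emph{Ising system with $k$ spins per site} has $q=2^k$, and its observables are products $\sigma_e:=\sigma_i\sigma_j$ of $\pm1$ spins, indexed by the edges $e=ij$ of a graph on the spins. Its moments are called \emph{correlations} and its multipliers \emph{couplings}.

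Our starting point is the moment problem of Borwein and Yao \cite[Example~4.2]{BY}, which continues work of Borwein and Lewis \cite{BL91,BL94}. For a classical system with $\I=\{1,2,\dots\}$ and the uniform product measure $\mu$, it reads
\[
(P_n)\qquad \inf\Big\{\int f\log f\,{\rm d}\mu\ \Big|\ f\ge0,\ \int f\,{\rm d}\mu=1,\ \int h_af\,{\rm d}\mu=m_a\ \ (a\le n)\Big\}.
\]
Strong rotundity shows that the solutions converge in $L^1$ if the problem $(P_\infty)$ with all the constraints has finite value. Here that hypothesis forces $m_a\to0$, so it excludes even constant nonzero correlations. We ask what remains of entropy duality when the value may be infinite.

For a finite system, $J\mapsto\log\tau(e^{H_J})$ is a Legendre function, and its gradient maps $\RR^\I$ onto $\inte\M$. Thus $\G=\inte\M$; see \cite{Roc,BN,Wic,Liu}, and \cite{CCL} for continuous particles. The general bounds on the multipliers in \cite{SV,StV} grow with the size of the system, so they do not allow a passage to the limit. With infinitely many constraints the dual formula can fail even when the primal problem has a solution \cite{Bor}. For translation invariant data one can work with the entropy per site \cite{Isr}, and for small data with cluster expansions \cite{Kor}. We know of no earlier description of $\G$ without such assumptions. We prove the following.

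\begin{enumerate}
\item[(A)] The identity $\G=\inte\M$ holds for all moment systems on $G$ (with all $q$ and $r$) if and only if $G$ has uniformly subexponential growth.
\item[(B)] In a finite system, the multipliers of a $\delta$-interior vector satisfy
\[
\|J\|_\infty\le\frac{3\log q}{\delta}\,\Gamma\Big(\frac{\delta}{5r}\Big).
\]
On every $G$, and for small $\delta$, this is sharp up to the constants outside and inside $\Gamma$, already for Ising systems with $r=1$ and twelve spins per site.
\item[(C)] For the ordinary nearest-neighbour Ising model on boxes in $\ZZ^d$, $d\ge3$, the worst case has order $\delta^{-d-1}$ as $\delta\to0$.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{s:pre} records the known facts that we use. Section~\ref{s:main} contains the upper bound in (B) and the identity $\G=\inte\M$ (Theorem~\ref{t:main}). In Section~\ref{s:ex} we apply it to marginal problems, and show that infinite systems need not have unique multipliers. Section~\ref{s:non} gives the lower bound in (B) and completes (A) (Theorem~\ref{t:char}). Statement (C) is proved in Section~\ref{s:lat}.

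\section{Preliminary results}\label{s:pre}

The entropy of a density matrix $\rho$ is $\mathsf S(\rho):=-\tr\rho\log\rho$, and $\rho_U$ is its marginal on $U$.

\begin{fact}\label{f:fin}\emph{(See \cite{Wic,Liu}, and \cite{BN} for the classical case.)}
For a finite moment system, the map sending $J$ to the moments of its Gibbs state is a bijection from $\RR^\I$ onto $\inte\M$.
\end{fact}

\begin{fact}\label{f:var}\emph{(See \cite[Section~6.2]{BR}.)}
Let $\Lambda\subseteq V$ be finite and $H\in\A_\Lambda$ self-adjoint. Then $e^H/\tr e^H$ is the unique maximizer of $\tr(\rho H)+\mathsf S(\rho)$ over density matrices. For every density matrix $\rho$ and $U\subseteq\Lambda$,
\[
0\le\mathsf S(\rho_U)\le|U|\log q,\qquad \mathsf S(\rho)\le\mathsf S(\rho_U)+\mathsf S(\rho_{\Lambda\setminus U}),
\]
with equality in the last inequality when $\rho=\rho_U\otimes\rho_{\Lambda\setminus U}$.
\end{fact}

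Let $m\in\inte\M$ and let $F\subseteq\I$ be finite. By these facts, the entropy maximizer under the constraints indexed by $F$ is a Gibbs state $\omega^F$ whose multipliers $J^F$ are supported in $F$. We call $\omega^F$ a \emph{maximum entropy estimate}. The solutions of $(P_n)$ are examples.

\begin{fact}[Roepstorff, Araki and Sewell]\label{f:ras}
\emph{(See \cite[Theorems~5.3.15 and~6.2.4, Corollary~5.3.9]{BR}.)}
Let $J$ be bounded. A state $\omega$ is Gibbs for $J$ if and only if
\begin{equation}\label{e:ras}
-\omega\big(A^*[H_J,A]\big)\ge\omega(A^*A)\log\frac{\omega(A^*A)}{\omega(AA^*)}\qquad\text{for all local }A.
\end{equation}
Every Gibbs state is faithful: $\omega(A^*A)=0$ implies $A=0$.
\end{fact}

\begin{remark}\label{r:closed}
Each inequality \eqref{e:ras} involves finitely many sites, and its right side is lower semicontinuous in $\omega$. So the Gibbs property survives local limits of states, observables and uniformly bounded multipliers.
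\end{remark}

\begin{fact}[Lieb and Robinson]\label{f:lr}\emph{(See \cite{LR} and \cite[Theorem~1]{Has}.)}
Let $\|J\|_\infty\le M$. There is $\vartheta\ge1$, depending only on $D,q,r,M$, such that for every local $A$ and $o\in V$ there is a constant $C$ with
\[
\big\|\alpha_t(A)-E_{B(o,n)}\alpha_t(A)\big\|\le Ce^{\vartheta|t|-n},\qquad t\in\RR,\ n\ge0 .
\]
\end{fact}

This form follows from the usual commutator estimate by averaging over the unitaries of finite regions outside the ball.

\subsection{Basic properties of $\M$}

The set $\M$ is convex, and it is compact in the product topology. By orthogonality, the number of indices $a$ with a given $x_a$ is at most some $N_0=N_0(D,q,r)$. Greedy colouring therefore gives the following statement.
\begin{equation}\label{e:col}
\parbox{.85\textwidth}{For each $R$, the set $\I$ splits into at most $N_1(D,q,r,R)$ classes such that $\dist(x_a,x_b)>R$ for distinct $a,b$ in the same class.}
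\end{equation}

\begin{lemma}\label{l:zero}
There is $\kappa=\kappa(D,q,r)>0$ such that $(1-\varepsilon)m$ is $\kappa\varepsilon$-interior for all $m\in\M$ and $0<\varepsilon<1$. Consequently
$\inte\M=\bigcup_{0<\varepsilon<1}(1-\varepsilon)\M$.
\end{lemma}

\begin{proof}
We have $\tau(h_a^2)\ge q^{-|S_a|}\ge\gamma$ for some $\gamma=\gamma(D,q,r)>0$. Let $\|z\|_\infty\le\gamma$, and let $P$ be a class from \eqref{e:col} with $R=3r$. Take the product state that has density $1+z_ah_a/\tau(h_a^2)$ with respect to $\tau$ on each $S_a$, $a\in P$, and equals $\tau$ elsewhere. Every $S_b$ meets at most one of these sets. By orthogonality, the moment of $h_b$ is $z_b$ for $b\in P$ and $0$ otherwise. Averaging over the classes shows that $0$ is $\kappa$-interior with $\kappa:=\gamma/N_1$. The first assertion follows by convexity. Finally, if $m$ is $\delta$-interior then $(1+\delta)m\in\M$, since $\|m\|_\infty\le1$.
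\end{proof}

\section{Bounded multipliers and the interior of $\M$}\label{s:main}

We first bound the multipliers independently of the size of the system. The comparison state below is of the kind used in local thermodynamic stability \cite{AS}.

\begin{theorem}\label{t:up}
Consider a finite moment system, and let $J$ be the multipliers of a $\delta$-interior vector $m$. Then
\[
\|J\|_\infty\le\frac{3\log q}{\delta}\,\Gamma\Big(\frac\delta{5r}\Big).
\]
\end{theorem}

\begin{proof}
Let $\Lambda:=\bigcup_aS_a$, and let $\rho$ be the Gibbs density matrix on $\Lambda$. There is a density matrix $\rho'$ with moments $m_a+\delta\operatorname{sgn}J_a$. For $U\subseteq\Lambda$ put $\tilde\rho:=\rho'_U\otimes\rho_{\Lambda\setminus U}$. By Fact~\ref{f:var},
\[
\tr(\tilde\rho H_J)-\tr(\rho H_J)\le\mathsf S(\rho)-\mathsf S(\tilde\rho)\le|U|\log q.
\]
In passing from $\rho$ to $\tilde\rho$, the moment of $h_a$ changes by $\delta\operatorname{sgn}J_a$ if $S_a\subseteq U$, and by $0$ if $S_a\cap U=\varnothing$. Let $\partial U$ be the set of the remaining indices, for which it changes by at most $2$. Then
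\begin{equation}\label{e:loc}
\delta\sum_{S_a\subseteq U}|J_a|-2\sum_{a\in\partial U}|J_a|\le|U|\log q .
\end{equation}

Fix $o\in V$, and put $n_a:=\max_{x\in S_a}\dist(o,x)$ and $t:=\delta/(5r)$. Take $U=B(o,n)\cap\Lambda$. Then $S_a\subseteq U$ exactly when $n\ge n_a$, and $a\in\partial U$ only when $n_a-r\le n<n_a$. Multiply \eqref{e:loc} by $(1-e^{-t})e^{-tn}$ and sum over $n\ge0$. This gives
\[
\big(\delta-2(e^{tr}-1)\big)\sum_a|J_a|e^{-tn_a}\le\Gamma(t)\log q .
\]
Since $e^{\delta/5}-1\le\delta/4$, the first factor is at least $\delta/2$. Given $a$, choose $o\in S_a$. Then $n_a\le r$, so $|J_a|\le2e^{1/5}\delta^{-1}\Gamma(t)\log q$.
\end{proof}

\begin{corollary}\label{c:exist}
Let $m$ be $\delta$-interior for an arbitrary moment system, and suppose that $\Gamma(\delta/(5r))<+\infty$. Let finite sets $F_n$ increase to $\I$. Then every weak$^*$ cluster point of the estimates $\omega^{F_n}$ is a Gibbs state with moments $m$, and with multipliers satisfying the bound of Theorem~\ref{t:up}. In particular $m\in\G$.
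\end{corollary}

\begin{proof}
The restriction of $m$ to $F_n$ is $\delta$-interior, so Theorem~\ref{t:up} bounds the $J^{F_n}$ uniformly. The state space is weak$^*$ compact and metrizable. Given a convergent subsequence of the estimates, pass to a further one along which $J^{F_n}$ converges coordinatewise, and apply Remark~\ref{r:closed}.
\end{proof}

We turn to the inclusion $\G\subseteq\inte\M$. We must show that a Gibbs state is uniformly far from minimizing any $H_K$. The first step is that it cannot be a ground state of $H_K$, even when $K$ grows at a small exponential rate. The periodicity argument is akin to the one behind Borchers' commutation theorem \cite{Bch}.

\begin{lemma}\label{l:ground}
Let $\omega$ be a Gibbs state for a bounded $J$, let $\vartheta$ be as in Fact~\ref{f:lr}, and put $\eta:=1/(2\vartheta)$. Suppose that $o\in V$ satisfies $\sum_ye^{-\eta\dist(o,y)}<+\infty$. Let $K\in\RR^\I$ satisfy $|K_b|\le e^{\eta\dist(o,x_b)}$ for all $b$, and
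\begin{equation}\label{e:gs}
\re\omega\big(A^*[H_K,A]\big)\ge0\qquad\text{for all local }A.
\end{equation}
Then $K=0$.
\end{lemma}

\begin{proof}
Write $E_n:=E_{B(o,n)}$. Let $\mathcal D$ be the space of all $A\in\A$ with
\[
\|A\|_*:=\|A\|+\sup_{n\ge0}e^{2\eta n}\|A-E_nA\|<+\infty .
\]
Since $h_b$ commutes with $E_nA$ when $n<\dist(o,x_b)-r$, we have
\begin{equation}\label{e:dom}
|K_b|\,\big\|[h_b,A]\big\|\le2e^{2\eta(r+1)}\|A\|_*\,e^{-\eta\dist(o,x_b)} .
\end{equation}
The right side is summable in $b$. So $\partial A:=\sum_bK_b[h_b,A]$ is defined on $\mathcal D$, and $\|\partial A\|\le C\|A\|_*$. Moreover $\|E_nA\|_*\le\|A\|_*$, so dominated convergence gives
\begin{equation}\label{e:core}
E_nA\to A,\qquad\partial E_nA\to\partial A\qquad(A\in\mathcal D).
\end{equation}

Apply \eqref{e:gs} to $1+\zeta X$, with $X$ local and $\zeta\in\mathbb C$ small. It follows that $\omega(\partial X)=0$. By the product rule and \eqref{e:core},
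\begin{equation}\label{e:parts}
Q(X,Y):=\omega(X\,\partial Y)=-\omega\big((\partial X)Y\big),\qquad X,Y\in\mathcal D.
\end{equation}
As $(\partial X)^*=-\partial(X^*)$, the form $(X,Y)\mapsto Q(X^*,Y)$ is Hermitian. It is positive semidefinite on $\mathcal D$ by \eqref{e:gs} and \eqref{e:core}.

Let $\mathcal E$ be the set of elements
\[
\sqrt{k/\pi}\int_\RR e^{-k(t-\zeta)^2}\alpha_t(A)\,{\rm d}t,\qquad A\text{ local},\ k>0,\ \zeta\in\mathbb C .
\]
These elements are entire, and $\alpha_z$ acts on them by replacing $\zeta$ with $\zeta+z$. The set $\mathcal E$ is dense in $\A$ and closed under adjoints. Since $2\eta\le1$, we have $\min\{1,e^{\vartheta|t|-n}\}\le e^{|t|-2\eta n}$. Thus Fact~\ref{f:lr} gives $\|\alpha_t(A)\|_*\le C_Ae^{|t|}$ for local $A$. Hence $\mathcal E\subseteq\mathcal D$, and for $X\in\mathcal E$ we have
\begin{equation}\label{e:strip}
\|\alpha_z(X)\|=O(1),\qquad\|\alpha_z(X)\|_*=O\big(e^{|\re z|}\big)
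\end{equation}
on each horizontal strip of finite width.

Let $X,Y\in\mathcal E$. From \eqref{e:parts} and \eqref{e:kms},
\begin{equation}\label{e:flip}
Q(X,Y)=-Q\big(\alpha_{-i}(Y),X\big).
\end{equation}
Using this twice gives $Q(X,Y)=Q(\alpha_{-i}(X),\alpha_{-i}(Y))$. Therefore
\[
\varphi(z):=Q\big(\alpha_z(X),\alpha_z(Y)\big)
\]
has period $i$. By \eqref{e:dom} and \eqref{e:strip}, it is entire and $\varphi(z)=O(e^{|\re z|})$. It is a Laurent series in $e^{2\pi z}$, and since $1<2\pi$ it must be constant.

Now let $A\in\mathcal E$ and $B:=\alpha_{i/2}(A^*)$, so that $B^*=\alpha_{-i/2}(A)$. By \eqref{e:flip} and the invariance just proved,
\[
0\le Q(A^*,A)=-Q\big(\alpha_{-i}(A),A^*\big)=-Q(B^*,B)\le0 .
\]
The Cauchy--Schwarz inequality yields $\omega(A^*\partial Y)=0$ for all $A\in\mathcal E$ and all local $Y$. As $\mathcal E$ is dense and $\omega$ is faithful, $\partial Y=0$.

Finally, fix $a$ and let $H':=\sum_{S_b\cap S_a\ne\varnothing}K_bh_b$. Then $H'$ commutes with $\A_{S_a}$, so it acts only on sites outside $S_a$. Hence
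$K_a\tau(h_a^2)=\tau(h_aH')=\tau(h_a)\tau(H')=0$.
\end{proof}

With $\eta$ as above, call $a$ a \emph{peak} of $K$ if $K_a\neq0$ and $|K_b|\le e^{\eta\dist(x_a,x_b)}|K_a|$ for all $b$.

\begin{proposition}\label{p:peak}
Suppose that $G$ has uniformly subexponential growth, and let $\omega$ be a Gibbs state for a bounded $J$. There are $R\ge1$ and $c>0$ with the following property. Whenever $a$ is a peak of some $K$, there is $A\in\A_{B(x_a,R)}$ such that $\|A\|\le1$ and
\[
\re\omega\big(A^*[H_K,A]\big)\le-c|K_a| .
\]
\end{proposition}

\begin{proof}
Suppose not. Then for each $n$ there is $K^n$ with a peak $a_n$ such that $|K^n_{a_n}|=1$ and $\re\omega(A^*[H_{K^n},A])\ge-1/n$ on the unit ball of $\A_{B(x_{a_n},n)}$.

For fixed $k\ge r$, consider the ball $B(x_{a_n},k)$, together with its centre, the indexed sets $S_b$ that it contains, their points $x_b$, and the index $a_n$. Only finitely many isomorphism types occur. The associated $h_b$, $J_b$, $K^n_b$ and the restriction of $\omega$ range over compact sets. A diagonal argument gives a subsequence along which, under compatible identifications of these balls, all the data converge.

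In the limit we obtain a connected graph with degrees at most $D$ and a root $o$ such that $\sum_ye^{-\eta\dist(o,y)}\le\Gamma(\eta)$. It carries a moment system with the same $q,r$, multipliers bounded by $\|J\|_\infty$, and a state, which is Gibbs by Remark~\ref{r:closed}. The same $\vartheta$ serves for this system. The limit $K$ of the $K^n$ satisfies the hypotheses of Lemma~\ref{l:ground}, but it has a coordinate of modulus $1$. This is a contradiction.
\end{proof}

\begin{theorem}[Legendre-type duality]\label{t:main}
Suppose that $G$ has uniformly subexponential growth. Then for every moment system on $G$, classical or quantum,
\[
\G=\inte\M=\bigcup_{0<\varepsilon<1}(1-\varepsilon)\M .
\]
\end{theorem}

\begin{proof}
In view of Corollary~\ref{c:exist} and Lemma~\ref{l:zero}, it remains to show that the moment vector $m$ of a Gibbs state $\omega$ is interior. Take $R,c$ from Proposition~\ref{p:peak}, and let $K$ be finitely supported. The constants below do not depend on $K$.

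Suppose that $K_b\ne0$, and let $a$ maximize $|K_a|e^{-\eta\dist(x_a,x_b)}$. By the triangle inequality $a$ is a peak, and $|K_b|\le|K_a|e^{-\eta\dist(x_a,x_b)}$. Hence
\[
\|K\|_1\le N_0\,\Gamma(\eta)\sum_{a\text{ a peak}}|K_a| .
\]
By \eqref{e:col}, there is a set $P$ of peaks, with the $x_a$ more than $2R+r$ apart, such that $\sum_{a\in P}|K_a|\ge c_1\|K\|_1$ for a constant $c_1>0$.

For $a\in P$, take $A_a$ from Proposition~\ref{p:peak} and put
\[
\mathcal L_a(X):=A_a^*XA_a-\tfrac12(A_a^*A_aX+XA_a^*A_a).
\]
For $s\ge0$ the maps $e^{s\mathcal L_a}$ are unital and completely positive \cite{Lin}, and they act on the disjoint balls $B(x_a,R)$. Thus $\omega':=\omega\circ\prod_{a\in P}e^{s\mathcal L_a}$ is a state.

Each $S_b$ meets at most one of these balls. Let $H^a$ be the sum of the terms $K_bh_b$ for which $S_b$ meets $B(x_a,R)$. Since $a$ is a peak, $\|H^a\|\le C_1|K_a|$. Also $\|\mathcal L_a\|\le2$ and
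\[
\omega(\mathcal L_aH^a)=\re\omega\big(A_a^*[H_K,A_a]\big)\le-c|K_a| .
\]
For $0<s\le1/2$ it follows that
\[
\omega'(H_K)-\omega(H_K)=\sum_{a\in P}\omega\big(e^{s\mathcal L_a}H^a-H^a\big)\le(-cs+4C_1s^2)\sum_{a\in P}|K_a| .
\]
Fixing $s$ small, we find $\delta>0$ such that
\begin{equation}\label{e:gap}
\min_{m'\in\M}\langle K,m'\rangle\le\langle K,m\rangle-\delta\|K\|_1\qquad\text{for all finitely supported }K.
\end{equation}

Suppose that $m+z\notin\M$. Separation in the product topology gives a finitely supported $K$ with $\langle K,m+z\rangle<\min_{m'\in\M}\langle K,m'\rangle$. By \eqref{e:gap}, $\|z\|_\infty>\delta$. So $m$ is $\delta$-interior.
\end{proof}

\section{Examples and applications}\label{s:ex}

Theorem~\ref{t:main} identifies the local marginals that can be seen in thermal equilibrium.

\begin{corollary}[Marginal problems]\label{c:marg}
Suppose that $G$ has uniformly subexponential growth. Let $\mathcal S$ be a set of subsets of $V$ of diameter at most $r$, and let $\rho_S$ be a density matrix on each $S\in\mathcal S$. The following are equivalent.
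\begin{enumerate}
\item[\rm(i)] The $\rho_S$ are the marginals of a Gibbs state for some $\sum_{S\in\mathcal S}\Phi_S$, with self-adjoint $\Phi_S\in\A_S$ and $\sup_S\|\Phi_S\|<+\infty$.
\item[\rm(ii)] There are $0<\varepsilon<1$ and a state with marginals $\rho'_S$ such that
\[
\rho_S=(1-\varepsilon)\rho_S'+\varepsilon q^{-|S|}\operatorname{Id}\qquad\text{for all }S\in\mathcal S.
\]
\end{enumerate}
If $G=\ZZ^d$ and {\rm(ii)} holds, one can take $\sup_S\|\Phi_S\|\le C(d,q,r)\,\varepsilon^{-d-1}$. The same statements hold for probability distributions and classical interactions.
\end{corollary}

\begin{proof}
Choose an orthogonal basis of the Hermitian $q\times q$ matrices that contains the identity and consists of matrices of norm one. Let the $h_a$ be the distinct tensor products of basis elements, other than the identity, that lie in some $\A_S$ with $S\in\mathcal S$. They form a moment system, and their moments determine the marginals. Each site lies in boundedly many members of $\mathcal S$. So, modulo multiples of the identity, $\sum\Phi_S$ and $H_J$ can be rewritten as one another with comparable bounds. Apply Theorem~\ref{t:main}, and use Lemma~\ref{l:zero} and Corollary~\ref{c:exist} for the estimate. In the classical case, start from a basis of the real diagonal matrices.
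\end{proof}

In particular, the marginals of range $r$ of any state on $\ZZ^d$ are within $2\varepsilon$ in trace norm, at all locations simultaneously, of those of a Gibbs state of the same range and of strength $O(\varepsilon^{-d-1})$.

For translation invariant classical systems the moments determine the multipliers \cite{GR}. This part of Legendre duality does not extend.

\begin{example}[Nonuniqueness]
On $\ZZ^2$ take the nearest-neighbour products $\sigma_x\sigma_y$, together with $s$ and $s\sigma_0$, where $s$ is an additional spin at the origin. Let $\nu^\pm$ be the plus and minus states at a coupling $\beta$ so large that $M:=\int\sigma_0\,{\rm d}\nu^+>0$. Extend them by making $s$ independent and unbiased. For $0<u<1$, consider
\[
(1+us)\,\nu^+\qquad\text{and}\qquad(1+us)(1+uMs\sigma_0)\,\tfrac12(\nu^++\nu^-).
\]
Under $\frac12(\nu^++\nu^-)$, the variables $s$ and $s\sigma_0$ are unbiased, and they and the family $(\sigma_x\sigma_y)$ are mutually independent. So the two measures have the same moments. Both are Gibbs states, but the multiplier of $s\sigma_0$ is $0$ for the first and $\operatorname{artanh}(uM)$ for the second.
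\end{example}

\section{The hexagonal inequality and Gibbs nonattainment}\label{s:non}

We now build Ising systems in which bounded couplings at many sites can be balanced only by a very large coupling on one edge. The building block is the hexagonal facet of the cut polytope \cite{DL}, together with the subdivision operation of Barahona and Mahjoub \cite{BM}. We include proofs of the properties of both that we need. A law on spins is \emph{even} if it is invariant under $\sigma\mapsto-\sigma$. An \emph{Ising law} is one proportional to $\exp(\sum_eJ_e\sigma_e)$.

\begin{definition}
A \emph{link} is a subdivision of the complete graph on $\{0,\dots,5\}$ with two marked edges, an \emph{upper} edge $e^+$ and a \emph{lower} edge $e^-$. They are required to lie on two different paths among those replacing $01$, $23$ and $45$. The \emph{gain} $g$ of the link is $2$ if $e^+$ lies on the path $01$, is $1/2$ if $e^-$ does, and is $1$ otherwise.
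\end{definition}

\begin{lemma}\label{l:facet}
Every link has edge weights $c_e$ with $|c_e|\le2$, $c_{e^+}=-g$ and $c_{e^-}=1$, for which the set $Z$ of maximizers of $\sum_ec_e\sigma_e$ has the following properties.
\begin{enumerate}
\item[\rm(i)] The vectors $(\sigma_e)_e$, $\sigma\in Z$, affinely span a hyperplane with normal $c$.
\item[\rm(ii)] The pair $(\sigma_{e^+},\sigma_{e^-})$ takes all four values on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the complete graph. Put $c_{0j}:=-2$ and $c_{ij}:=-1$ for $i,j\ge1$. Then
\[
2\sum_{i<j}c_{ij}\sigma_i\sigma_j=9-(2\sigma_0+\sigma_1+\dots+\sigma_5)^2 .
\]
Normalize $\sigma_0=1$, and let $P:=\{i\ge1\mid\sigma_i=1\}$, with indicator vector $y$. The maximizers are those with $|P|\in\{1,2\}$. Affine functions of $(\sigma_i\sigma_j)_{i<j}$ correspond bijectively to polynomials $\gamma+\sum\gamma_iy_i+\sum_{i<j}\gamma_{ij}y_iy_j$. Such a polynomial vanishes on $Z$ exactly when $\gamma_i=-\gamma$ and $\gamma_{ij}=\gamma$ for all indices. These polynomials form a one-dimensional space, which proves (i). The seven sets
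\[
P=\{1\},\ \{2\},\ \{4\},\ \{1,2\},\ \{1,4\},\ \{2,3\},\ \{2,4\}
\]
give seven different values of $(\sigma_0\sigma_1,\sigma_2\sigma_3,\sigma_4\sigma_5)$. This proves (ii).

Now replace each edge $ij$ by its path. Give the edges of the path weights of modulus $|c_{ij}|$ whose product is negative. Call an edge \emph{broken} if $c_e\sigma_e<0$; the maximizers are the configurations whose broken edges have the least total $|c_e|$. A path has an odd number of broken edges exactly when the original edge is broken. So the new maximizers are the extensions of the old ones that have one broken edge, in any position, on each path replacing a broken edge, and no others. Placing these at the marked edges gives (ii).

Suppose that an affine function of the indicators of broken edges vanishes on the new $Z$. By (i) for the complete graph, every original edge is broken in some maximizer. Moving a broken edge along its path shows that the coefficients are constant on each path. The function therefore comes from an affine function vanishing on the old $Z$, and (i) follows.

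The marked edges are disjoint. Changing the sign of a spin at one end of either of them, and scaling $c$, gives the required normalization.
\end{proof}

\begin{lemma}\label{l:link}
For each $N\ge6$ there is $\varepsilon_N>0$ with the following property. Given a link with at most $N$ vertices and a number $K\ge0$, there is an Ising law $\nu$ on the link such that:
\begin{enumerate}
\item[\rm(i)] the correlations of $e^+$ and $e^-$ are zero;
\item[\rm(ii)] the coupling of $e^-$ is $K$, and that of $e^+$ is $-K'$ with $K'\ge g(K-3N)$;
\item[\rm(iii)] if $\sum_ec_ez_e=0$ and $\|z\|_\infty\le\varepsilon_N$, then adding $z$ to the correlations of $\nu$ gives the correlations of an even law.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(\sigma)\ge0$ be the amount by which $\sum_ec_e\sigma_e$ falls short of its maximum. For $s\ge0$ and $\lambda=(\lambda_+,\lambda_-)$, put
\[
\Psi_s(\lambda):=\sum_\sigma\exp\big(-s\Phi(\sigma)+\lambda_+\sigma_{e^+}+\lambda_-\sigma_{e^-}\big).
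\]
By Lemma~\ref{l:facet}(ii), $\Psi_s$ is strictly convex and $\Psi_s(\lambda)\ge e^{|\lambda_+|+|\lambda_-|}$. Also $\Psi_s(0)\le2^N$. So $\Psi_s$ has a unique minimizer $\lambda(s)$, and $|\lambda_+(s)|+|\lambda_-(s)|\le N\log2$. This minimizer is continuous in $s$, and $\lambda(0)=0$.

Normalizing the summands at $\lambda(s)$ gives an Ising law $\nu_s$. The first-order conditions are (i). Moreover $\nu_s(\sigma)\ge4^{-N}$ for $\sigma\in Z$. By the intermediate value theorem, we may choose $s$ with $s+\lambda_-(s)=K$. Then
\[
K'=gs-\lambda_+(s)\ge g(K-N)-N\ge g(K-3N),
\]
which is (ii).

By Lemma~\ref{l:facet}(i), every $z$ orthogonal to $c$ is the vector of correlations of an even signed measure on $Z$ of total mass zero. We can choose this measure linearly in $z$. If $z$ is small, its atoms have modulus at most $4^{-N}$, and it can be added to $\nu_s$. There are finitely many links with at most $N$ vertices, so (iii) follows.
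\end{proof}

\begin{definition}
Let $T$ be a finite rooted tree with gains $g_v\in\{1/2,1,2\}$, $v\in T$, where the root has gain $1$. A \emph{network over $T$} consists of disjoint pairs of spins $p_v$, $v\in T$, and two \emph{pieces} for each $v$:
\begin{itemize}
\item a cycle having $p_v$ as an edge;
\item a link of gain $g_v$ with lower edge $p_v$. Its upper edge is $p_u$ if $u$ is the parent of $v$, and is a new pair $p_*$ if $v$ is the root.
\end{itemize}
The pieces share no other spins. An edge of a piece is \emph{visible} unless it is one of the $p_v$, $v\in T$. In particular $p_*$ is visible. Write $u\preceq v$ if $u$ lies on the path from the root to $v$, endpoints included, and put
\[
w_v:=\prod_{u\preceq v}g_u,\qquad W:=\sum_{v\in T}w_v,\qquad\ell:=\max_{v\in T}\sum_{u\preceq v}\frac{w_v}{w_u}.
\]
\end{definition}

\begin{proposition}\label{p:net}
For each $N\ge6$ there is $\delta_N>0$ with the following property. If the pieces of a network have at most $N$ vertices each, then there is an Ising law on its visible edges that has $|J_{p_*}|\ge W$ and whose vector of visible correlations is $(\delta_N/\ell)$-interior.
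\end{proposition}

\begin{proof}
We first explain how to glue laws. Order the pieces from the root downwards, so that each piece after the first meets the union of the earlier ones in exactly one pair $p_v$. Suppose that the pieces carry even laws whose correlations agree on each $p_v$. An even law on two spins is determined by its correlation. So we can sample the pieces in order, each conditionally on its shared pair. The resulting law has the given marginals. If all the $p_v$ have correlation zero, their marginals are uniform, and the glued law is proportional to the product of the laws of the pieces.

Put $K_0:=3N+1$. On a cycle with $k+1$ edges, give $p_v$ the coupling $-K_0$ and each other edge the coupling $\theta$, where $(\tanh\theta)^k=\tanh K_0$. Summing over the other spins shows that $p_v$ has correlation zero. There are finitely many such laws, and each has full support. After decreasing $\varepsilon_N$, we may assume that every perturbation of their correlations of norm at most $\varepsilon_N$ is realized by an even law.

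Working from the leaves to the root, define
\[
K_v:=K_0+\sum_{u\text{ a child of }v}K'_u ,
\]
and give the link of $v$ the law of Lemma~\ref{l:link} with $K=K_v$. Let $-K_v'$ be its upper coupling. Inductively,
\[
K_v-3N\ge1+\sum_{u\text{ a child of }v}g_u(K_u-3N).
\]
In particular $K_v\ge0$, as the lemma requires. At the root we obtain $K'\ge W$.

Glue these laws. The result is an Ising law whose couplings are the sums of those of the pieces. On each $p_v$ this sum is $K_v-K_0-\sum_uK'_u=0$. So only visible edges carry couplings, and $|J_{p_*}|\ge W$.

Now let $z$ be a perturbation of the visible correlations with $\|z\|_\infty\le\delta$. From the root downwards, define $z_{p_v}$ by requiring $\sum_ec_ez_e=0$ on the link of $v$. A link has at most $N+9\le3N$ edges. Hence $|z_{p_v}|\le6N\delta$ at the root, and
\[
|z_{p_v}|\le g_v|z_{p_u}|+6N\delta
\]
when $u$ is the parent of $v$. By induction, $|z_{p_v}|\le6N\delta\ell$ for all $v$. If $\delta\le\varepsilon_N/(6N\ell)$, then every piece carries an even law with the perturbed correlations. Gluing these laws realizes $z$. So $\delta_N:=\varepsilon_N/(6N)$ works.
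\end{proof}

Let $\beta_G(\delta)$ be the supremum of $\|J\|_\infty$ over all finite moment systems on $G$ with $q=2^{12}$ and $r=1$, and over the multipliers $J$ of all their $\delta$-interior vectors.

\begin{theorem}[Size of the multipliers]\label{t:two}
There is an absolute constant $c>0$ such that, for every $G$ and $0<\delta\le c$,
\[
\frac c\delta\,\Gamma\Big(\frac\delta c\Big)\le\beta_G(\delta)\le\frac{25}\delta\,\Gamma\Big(\frac\delta5\Big).
\]
Infinite values are allowed. The lower bound remains true if only Ising systems are used.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:up}. For the lower bound put $c:=\delta_6/8$, and choose $L=2^j$ with $c/\delta<L\le2c/\delta$.

Take a breadth-first spanning tree of a ball $B(o,R)$. Give a vertex $v\ne o$ gain $1/2$ if $\dist(o,v)$ is a multiple of $L$, and gain $1$ otherwise. Above $o$ attach a path $u_0,\dots,u_j=o$, where $u_0$ is the new root and $u_1,\dots,u_j$ have gain $2$. Then $w_{u_i}=2^i$, and $w_v=L\,2^{-\lfloor\dist(o,v)/L\rfloor}$ on the ball. In each sum defining $\ell$, the vertices $u_0,\dots,u_{j-1}$ contribute at most $2L$, and so do the vertices of the ball. Thus
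\[
\ell\le4L,\qquad W\ge L\sum_{v\in B(o,R)}e^{-\dist(o,v)/L}.
\]

Form the network whose cycles are triangles and whose links are not subdivided. Assign to each tree vertex $v$ the pair $p_v$, the third spin of its triangle and the two unmarked spins of its link. Assign $p_*$ to the root. Map the ball to itself, and map $u_0,\dots,u_j$ onto a simple path in $G$ ending at $o$. Each site receives at most twelve spins, and each edge joins spins at equal or adjacent sites.

Since $\delta_6/\ell\ge2c/L\ge\delta$, Proposition~\ref{p:net} gives
\[
\beta_G(\delta)\ge\frac c\delta\sum_{v\in B(o,R)}e^{-\delta\dist(o,v)/c}.
\]
Take the supremum over $o$ and $R$.
\end{proof}

\begin{theorem}[Characterization]\label{t:char}
The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $G$ has uniformly subexponential growth.
\item[\rm(ii)] $\G=\inte\M$ for all $q$ and $r$ and every moment system on $G$.
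\item[\rm(iii)] $\inte\M\subseteq\G$ for every Ising system on $G$ with $r=1$ and twelve spins per site.
\end{enumerate}
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(ii)'' is Theorem~\ref{t:main}, and ``(ii)$\Rightarrow$(iii)'' is clear.

``(iii)$\Rightarrow$(i)'': Suppose that $\Gamma(t)=+\infty$ for some $t>0$. Let $U\subseteq V$ be finite, and let $\Gamma'$ be the analogue of $\Gamma$ for the graph obtained by deleting $U$, with its own distance. A geodesic from a vertex $o$ to a vertex outside $U$ has a final segment that avoids $U$ and starts at $o$ or at a neighbour of $U$. Hence
\[
\Gamma(t)\le|U|+(1+D|U|)\,\Gamma'(t),
\]
and so $\Gamma'(t)=+\infty$. We can therefore choose, one after another, disjoint finite rooted subtrees $T_k$ of $G$ such that
\[
\sum_{v\in T_k}e^{-t\operatorname{depth}(v)}\ge k .
\]

Fix an integer $L\ge1/t$. Give gain $1/2$ to the vertices whose depth is a positive multiple of $L$, and gain $1$ to the others. Then $T_k$ has $\ell\le2L$ and $W\ge k$. Place a network on each $T_k$ as in the preceding proof, and take the Ising system formed by all the visible edges. Let $m$ consist of the correlations given by Proposition~\ref{p:net}. Taking products of laws on the separate networks shows that $m$ is $\delta_6/(2L)$-interior.

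Suppose that $m$ is the moment vector of a Gibbs state with bounded multipliers $J$. No observable connects $T_k$ to its complement. So \eqref{e:kms}, applied in the matrix algebra $\A_{T_k}$, shows that the restriction of the state to $T_k$ is the finite Gibbs state with the corresponding multipliers. By Fact~\ref{f:fin}, these are the couplings of Proposition~\ref{p:net}. Thus $\|J\|_\infty\ge k$ for every $k$, which is impossible.
\end{proof}

\section{Application to the cubic lattice}\label{s:lat}

In dimension at least three, the extra spins are not needed. Let $\beta_d(\delta)$ be the supremum of $\|J\|_\infty$ over all Ising laws on finite boxes of $\ZZ^d$, with one spin per site and nearest-neighbour couplings, whose vector of all nearest-neighbour correlations is $\delta$-interior. We use a standard drawing argument.

\begin{lemma}\label{l:route}
Let $d\ge3$ and $k\ge1$. There is $n=n(d,k)$ with the following property. Suppose that a finite graph has degrees at most $2d$, and that its vertices are placed on $\ZZ^d$, at most $k$ per site, so that its edges join equal or adjacent sites. Then the graph has a subdivision, with paths of length at most $n$, that is an induced subgraph of $\ZZ^d$.
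\end{lemma}

\begin{proof}
Associate the cube $x+[0,1]^d$ with the site $x$. In the relative interior of each common face, choose $k^2$ rational points in a translation invariant way, one for each possible edge between the two sites. The part of the graph belonging to one cube consists of its vertices, the edges between them, and half-edges ending at the chosen points. Only finitely many such patterns occur.

Each pattern can be drawn without crossings by axis-parallel polygonal paths with rational corners, touching the boundary of the cube only at the chosen points. Indeed, put the vertices at distinct rational interior points. Start the edges at each vertex with short segments in distinct coordinate directions, and start an inward segment at each boundary point that is used. Then join the free ends, one pair at a time. This is possible because, for $d\ge3$, removing finitely many segments from an open cube leaves an open connected set.

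Fix one drawing for each pattern, and dilate by a common denominator of all the coordinates. This gives a subgraph of $\ZZ^d$. A further dilation by $2$ makes it induced.
\end{proof}

\begin{theorem}\label{t:lat}
Let $d\ge3$. There are constants $c_d,C_d>0$ such that, for all sufficiently small $\delta>0$,
\[
c_d\,\delta^{-d-1}\le\beta_d(\delta)\le C_d\,\delta^{-d-1}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{t:up}, since $\Gamma(t)=\coth(t/2)^d$.

For the lower bound let $L=2^j$ with $j\ge1$. Take a breadth-first spanning tree, from the origin, of
\[
\{v\in\ZZ^d\mid v_i\ge0\text{ for all }i,\ v_1+\dots+v_d<L\}.
\]
Give its vertices other than the origin gain $1$. Above the origin attach a path $u_0,\dots,u_j=0$ along the negative first axis, with root $u_0$ and gain $2$ at $u_1,\dots,u_j$. Each vertex has at most $d$ children, and
\[
\ell\le4L,\qquad W\ge L\binom{L+d-1}{d}\ge\frac{L^{d+1}}{d!}.
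\]

Form a network whose cycles are triangles. In each link, subdivide the two relevant edges of the complete graph into three, and mark their middle edges. A spin of $p_v$ then lies on one visible edge in each piece containing it, so its visible degree is at most $d+2$. All other degrees are at most $5$. Both numbers are at most $2d$, so Lemma~\ref{l:route} applies to the graph of visible edges.

Subdividing visible edges produces another network over the same tree; if $p_*$ is subdivided, we mark any one of its new edges. We thus obtain a network whose pieces have at most $N=N(d)$ vertices and whose visible graph is an induced subgraph of a box. Give it the couplings of Proposition~\ref{p:net}, and give all other edges of the box coupling zero. Let $m$ be the vector of all nearest-neighbour correlations. Every edge outside the network has an endpoint outside the network, so its correlation is zero.

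Put $\varepsilon:=\delta_N/(4L)$. By Proposition~\ref{p:net}, some law on the network has visible correlations $(1+\varepsilon)m_e$. Extending it by independent unbiased spins shows that $(1+\varepsilon)m$ is feasible on the whole box. By Lemma~\ref{l:zero}, $m$ is $(\kappa\varepsilon/2)$-interior, while $\|J\|_\infty\ge L^{d+1}/d!$. It remains to take for $L$ the largest power of $2$ with $\kappa\delta_N/(8L)\ge\delta$.
\end{proof}

\begin{remark}
For $d=1$ the products $\sigma_e$ are independent, and $\beta_1(\delta)=\operatorname{artanh}(1-\delta)$ has order $\log(1/\delta)$. For $d=2$, Theorem~\ref{t:up} gives $\beta_2(\delta)=O(\delta^{-3})$. By Theorem~\ref{t:two}, this order is attained on $\ZZ^2$ with twelve spins per site. Our links are not planar, and we have not determined the order of $\beta_2(\delta)$ itself.
\end{remark}

\end{document}
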